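# The Optimal Rate of Contextual Ranking and Selection under Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contextual ranking and selection (CR&S) spends a simulation budget in advance, so that a good design is ready for every context that may arise. Its rate theory assumes independent replications, under which a context with gap $g$ and noise variance $\sigma^2$ needs a budget proportional to $\sigma^2/g^2$. Du, Gao and Chen asked what the optimal rate becomes under common random numbers. We determine it, with its exact constant, when the contexts are numerous. The outputs are bounded but otherwise arbitrary, their dependence on the context need only be measurable, and any part of the random input may be shared. When all of it is shared, the variance disappears from the rate. Every simulator is then exactly as cheap as a noiseless one with the same means, and the cost of a context is at most of order $1/g$. A fixed-budget algorithm that does not know the simulator attains the rate to any prescribed accuracy, and a local minimax bound shows that no adaptive procedure does better. We also find the sharp budget threshold for selecting correctly in all contexts at once.

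**Keywords:** simulation optimization, contextual ranking and selection, common random numbers, large deviations, convergence rate.

## 1 Introduction

Ranking and selection (R&S) uses stochastic simulation to choose among finitely many designs. Often the right choice depends on a context, such as the characteristics of a patient or the arrival rates of a service system. Simulation is usually too slow to start once the context is revealed. CR&S therefore simulates beforehand and stores a selected design for each possible context.

Du et al. (2022) derived the rate-optimal static allocation for this problem under independent sampling. The probability of false selection (PFS) decays like $\exp(-n/A)$, where $n$ is the budget and $A$ is a sum with one term per context. Each term is the full cost of an ordinary R&S problem, of order variance over squared gap. The total is largest where personalization is most wanted, with many contexts and small gaps.

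A simulator can, however, be run at different contexts with the same random numbers. Du et al. close their paper by asking for the rate function and the optimal allocation under common random numbers (CRN). They expect a gain from positive correlation between competing designs. We show that sharing random numbers across contexts gives a gain that needs no such correlation.

The mechanism is as follows. When one pool of seeds serves all contexts, the cost of learning how each seed behaves is shared, and it vanishes per context. What remains at a given context is to check a seed-by-seed prediction. If the predicted mean is wrong by $g$, the prediction must be wrong on at least a fraction $g$ of the seeds. About $1/g$ replications detect this, whereas estimating the mean takes about $\sigma^2/g^2$.

This paper makes four contributions.

First, we identify the rate function (Section 4). Its decision variable says how often to run each design and also which seeds to run it on. We prove that it limits every adaptive procedure, even over simulators that differ at a single context.

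Second, we solve the allocation problem (Section 5). When all random numbers are shared, the optimal rate depends on the means alone. For two designs with gaps $\Delta_j$ and tolerance $\varepsilon$,
$$A=\sum_{j=1}^m\Big(\log\frac{1+\Delta_j}{1-\varepsilon}\Big)^{-1}.$$
When only some are shared, the normal-theory cost of Du et al. reappears to leading order, with each standard deviation replaced by the average standard deviation of the unshared noise.

Third, we give an algorithm that attains the rate (Section 6). The guarantee is a finite-sample bound on its error probability. It applies to every measurable simulator once there are enough contexts.

Last, we locate the budget at which the probability of being right in all $m$ contexts jumps from zero to one. It is $A\log m$.

## 2 Related Literature

The large-deviations approach to fixed-budget R&S is due to Glynn and Juneja (2004), and Du et al. (2022) extended it to contexts. Other work on CR&S uses linear models for the means (Shen et al. 2021) or develops stopping rules (Ding et al. 2026). Convergence to an optimal static allocation does not deliver its error exponent, and can even force a zero exponent (Wu and Zhou 2018, Li and Wan 2026). For a single context, the static optimum is in general unattainable (Degenne 2023, Goldberger 2026). We therefore bound the error probability of our algorithm directly.

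A second stream studies dependence between designs. Fu et al. (2007) allocate the budget for correlated normal outputs. The closest result is that of Saad et al. (2023), who treat bounded dependent arms at fixed confidence. They bound the cost of a comparison, up to constants and logarithms, by $\operatorname{Var}(Y_i-Y_l)/g^2+1/g$. The first term of this bound is small only when the compared outputs move together. We remove it even when the designs are independent of each other, and obtain the exact fixed-budget constant.

Reusing seeds across parameter values is an established way to estimate means. Examples are multilevel methods (Heinrich and Sindambiwe 1999, Rosenbaum and Staum 2017) and database Monte Carlo (Zhao et al. 2006, Borogovac and Vakili 2008). Our seed pool is a database in their sense. To our knowledge, no optimal selection exponent was known for seeds shared across contexts.

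We borrow several ideas. The max–min form of the rate goes back to Chernoff (1959). Russac et al. (2021) obtain such a formula when observed subpopulations can be chosen, and here unobserved seeds come to play that role. Our lower bound handles multiple good answers in the manner of Degenne and Koolen (2019). Checking predictions with probability proportional to their size is familiar from auditing (Stark 2009). The pattern of guessing, confirming and repairing follows Yamamoto and Itoh (1979), and our test statistic is a reverse information projection (Grünwald et al. 2024).

Section 3 sets up the model. Sections 4–6 present the rate function, the allocation and the algorithm. Section 7 works out an example, and Section 8 concludes. The proofs are in the appendices.

## 3 Preliminaries

There are $k\ge2$ designs and $m$ contexts, and smaller outputs are better. For probability laws on $[0,1]$, we write $\mu(P)$ for the mean, $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance and $W$ for the Wasserstein-1 distance. The point mass at $y$ is $\delta_y$.

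A *seed* $\omega$ is a draw from a fixed standard Borel probability space. It represents the part of the random input that can be reused. A *context model* $\mathbf P=(P_1,\dots,P_k)$ consists of measurable maps $\omega\mapsto P_l(\omega)$, where $P_l(\omega)$ is the output law of design $l$ given the seed. The mean performance of design $l$ is $y_l(\mathbf P)=\mathbb E\,\mu(P_l(\omega))$. A *simulator* is a list of context models $\mathbf P_j=(P_{1j},\dots,P_{kj})$, $j=1,\dots,m$.

**ASSUMPTION 1.** All outputs lie in $[0,1]$.

**ASSUMPTION 2.** The seeds $\omega_1,\omega_2,\dots$ are i.i.d. and unobserved. A call names a design $l$, a context $j$ and a seed number $s$. It costs one unit and returns a draw from $P_{lj}(\omega_s)$, independent of earlier outputs given the seeds and the call.

**ASSUMPTION 3.** A tolerance $\varepsilon\in(0,1/2]$ is given. Selecting design $b$ at context $j$ is false if $y_b(\mathbf P_j)-y_i(\mathbf P_j)>\varepsilon$ for some $i$.

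Assumption 2 covers two extremes. If the laws do not depend on $\omega$, we have independent sampling. If $P_l(\omega)=\delta_{Y_l(\omega)}$, we speak of *full CRN*. Any simulation program is of this second kind when its entire random input is treated as the seed. The tolerance in Assumption 3 is needed because a rich set of contexts contains near ties.

A *procedure* makes at most $n$ calls, adaptively and possibly at random, and then selects a design for each context. Throughout, $T=n/m$ and $\gamma=\varepsilon^2/k$.

## 4 Objective Measures and the Rate Function

Let $\mathrm{PFS}_j$ be the probability of a false selection at context $j$. Following Du et al., let $\mathrm{PFS}_E$ be the average of these probabilities (with equal weights), $\mathrm{PFS}_M$ their maximum, and $\mathrm{PFS}_A$ the probability of at least one false selection. Then
$$\mathrm{PFS}_M/m\le \mathrm{PFS}_E\le \mathrm{PFS}_M\le \mathrm{PFS}_A\le m\,\mathrm{PFS}_M. \tag{1}$$

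A procedure can be perfect on one simulator by having the answers built in. To exclude this, we require it to work also on $\mathcal N_r$, the set of simulators that differ from the given one at no more than $r$ contexts.

Fix a context model $\mathbf P$. An *alternative to $b$* is a context model $\mathbf Q$ with $y_b(\mathbf Q)-y_i(\mathbf Q)>\varepsilon$ for some $i$. An *allocation* is a vector of measurable functions $w_l(\omega)\ge0$ with $\sum_l\mathbb E\,w_l=1$. It runs design $l$ a fraction $\mathbb E\,w_l$ of the time, on seeds drawn with density proportional to $w_l$. Define
$$\mathcal G_b(w)=\inf_{\mathbf Q\text{ alternative to }b}\ \sum_{l=1}^k\mathbb E\big[w_l(\omega)\,\mathrm{KL}(P_l(\omega)\,\|\,Q_l(\omega))\big], \tag{2}$$
with $0\cdot\infty=0$, and
$$\Gamma^{b}(\mathbf P)=\sup_w\mathcal G_b(w),\qquad \Gamma(\mathbf P)=\max_b\Gamma^{b}(\mathbf P).$$
For a simulator, put
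$$\Gamma_j=\Gamma(\mathbf P_j),\qquad A=\sum_{j=1}^m 1/\Gamma_j .$$
Lemma 1 shows that $\gamma\le\Gamma_j\le2$. Hence $\gamma T\le n/A\le 2T$.

**THEOREM 1.** *Fix $k$, $\varepsilon$ and $\beta\in(0,1/10]$. There is a number $T_0$, bounded by a polynomial in $k/(\beta\varepsilon)$, such that the following hold for every simulator and every procedure.*

*(a) If $n\ge T_0m$, some simulator in $\mathcal N_1$ has $\mathrm{PFS}_M\ge\exp\{-(1+3\beta)n/A\}$.*

*(b) If $n\le(1-\beta)A\log m$, some simulator in $\mathcal N_{\lceil m/\log m\rceil}$ has $\mathrm{PFS}_A\ge1-o(1)$ as $m\to\infty$, uniformly over simulators and procedures.*

The theorem holds even if the procedure is told the reference simulator and the values of all seeds. Section 6 shows that, with many contexts, this extra information does not improve the rate.

## 5 Rate-Optimal Budget Allocation Rule

The rate $1/A$ corresponds to giving context $j$ the share $1/(A\Gamma_j)$ of the budget and spending that share so as to maximize (2). We now solve this inner problem, beginning with full CRN.

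**THEOREM 2.** *Let a context model have means $y_l\in(0,1)$. Let $b$ have the smallest mean, and put $g_i=y_i-y_b+\varepsilon$. With $\alpha$ ranging over probability vectors, define*
$$\Gamma^\circ=\max_\alpha\ \min_{i\ne b}\ \inf_{0<u<1-\varepsilon}\Big\{\alpha_i\log^+\frac{y_i}{u}+\alpha_b\log^+\frac{1-y_b}{1-\varepsilon-u}\Big\}. \tag{3}$$
*Then $\Gamma(\mathbf P)\le\Gamma^\circ$, with equality under full CRN. In that case a maximizer $\alpha$ gives the optimal allocation*
$$w_b(\omega)=\alpha_b\frac{1-Y_b(\omega)}{1-y_b},\qquad w_i(\omega)=\alpha_i\frac{Y_i(\omega)}{y_i}\quad(i\ne b). \tag{4}$$
*Moreover, $1/\Gamma^\circ\le2\sum_{i\ne b}1/g_i$. For $k=2$ with gap $\Delta$, we have $\Gamma^\circ=\log\frac{1+\Delta}{1-\varepsilon}$.*

A noiseless simulator is a special case of full CRN. So under full CRN, every simulator has the rate of the noiseless one with the same means. All ways of coupling the designs through a fully shared seed are equally good, and no partial sharing is better. Rule (4) favors the seeds that support the proposed selection most strongly, since a wrong prediction matters most there.

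In practice, part of the random input may be hard to synchronize across contexts. Let $\sigma_l(\omega)$ be the standard deviation of $P_l(\omega)$, and let $\bar\sigma_l=\mathbb E\,\sigma_l(\omega)$.

**THEOREM 3.** *Suppose all $\bar\sigma_l>0$. Let $b$ be any design with $g_i=y_i-y_b+\varepsilon>0$ for all $i\ne b$, and define*
$$H_b=\min\Big\{\sum_l\alpha_l:\ \alpha>0,\ \ \frac{g_i^2}{2(\bar\sigma_i^2/\alpha_i+\bar\sigma_b^2/\alpha_b)}\ge1\ \text{ for all } i\ne b\Big\}. \tag{5}$$
*Then*
$$\big|1/\Gamma^b(\mathbf P)-H_b\big|\le12\sum_{i\ne b}1/g_i .$$

Program (5) is the one-context form of the normal allocation problem of Du et al., with $\bar\sigma_l$ in place of the standard deviation. Thus only the unshared noise incurs a cost quadratic in $1/g_i$. It enters through $(\mathbb E\,\sigma_l(\omega))^2$, which can be much smaller than the residual variance $\mathbb E\,\sigma_l^2(\omega)$.

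## 6 Selection Algorithm and its Convergence

The allocation $w$ depends on unobserved seeds through unknown laws. The algorithm predicts these laws using a partition of the contexts into $K$ nonempty categories, and then checks the prediction separately at every context.

To measure the quality of a partition, let
$$D(\mathbf P,\mathbf P')=\sum_l\mathbb E\,W(P_l(\omega),P'_l(\omega)).$$
The *heterogeneity* $h$ is the mean of $D(\mathbf P_j,\mathbf P_{j'})$ when $j$ is a uniform context and $j'$ is uniform in the category of $j$.

Fix $\beta\in(0,1/10]$ and set
$$\tau=\frac{\beta\gamma}{20},\quad \varphi=\frac{\beta\gamma}{4},\quad J=\lceil\tau^{-2}\rceil,\quad c=\log\frac{4J}{\tau},\quad \rho=\frac{\tau^2}{2c},\quad L=\Big\lceil\frac{256k^2J}{\varphi^2\rho^2}\Big\rceil,\quad \eta=\frac{\beta\rho^2}{8k^3L}.$$
Every output is rounded at random to a neighboring point of the grid $\{0,1/J,\dots,1\}$, in the way that preserves its mean. Let $U$ be the uniform law on this grid.

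**Shared-Seed Algorithm**

1. **Predict.** Let $M=\lfloor\beta n/(kLK)\rfloor$. For each category $C$, design $l$ and seed number $s\le M$, make $L$ calls at independent uniform contexts of $C$. Let $Z_l(s)$ be the empirical law of these outputs. With $s$ uniform on $\{1,\dots,M\}$, these laws form a context model $\mathbf Z_C$.

2. **Plan.** For each category $C$:

   a. Find a design $b$ and an allocation $w$ with all $w_l\le1/\tau$ that maximize $\mathcal G_b(w)$ for the model $\mathbf Z_C$. Call the maximum $\hat\Gamma_C$.

   b. For $i\ne b$, let $\mathcal Q_i$ be the polytope of models $\mathbf Q$ on the seeds $\{1,\dots,M\}$ whose laws live on the grid, give mass at least $\tau/(4J)$ to each grid point, and satisfy $y_b(\mathbf Q)-y_i(\mathbf Q)\ge\varepsilon$.

   c. Put $Z'_l=(1-\tau)Z_l+\tau U$. Let $\mathbf Q^i$ minimize $\sum_l\mathbb E[w_l\,\mathrm{KL}(Z'_l\|Q_l)]$ over $\mathcal Q_i$, and define
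   $$f_i(l,s,y)=\log\frac{Z'_l(s)\{y\}}{Q^i_l(s)\{y\}}.$$

3. **Check.** Let $\hat A=\sum_C|C|/\hat\Gamma_C$. At each context $j\in C$, make $N_C=\lfloor(1-2\beta)n/(\hat A\hat\Gamma_C)\rfloor$ calls, drawing $(l,s)$ independently with probability $w_l(s)/M$. The context *passes* if, for every $i\ne b$, the average of $f_i$ over these calls is at least $\hat\Gamma_C-4\tau$. If it passes, select $b$.

4. **Repair.** Let $F$ be the set of contexts that did not pass. At each of them, call each design $\lfloor\beta n/(k|F|)\rfloor$ times on new seeds, and select the smallest sample mean.

Steps 1, 3 and 4 use at most $\beta n$, $(1-2\beta)n$ and $\beta n$ calls, so the budget is never exceeded.

**THEOREM 4.** *There is a number $T_0$, bounded by a polynomial in $k/(\beta\varepsilon)$, with the following property. For every simulator and partition with $K\le\eta m$ and $h\le\eta$, and every $n\ge T_0m$, the algorithm satisfies*
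$$\mathrm{PFS}_M\le\exp\{-(1-7\beta)\,n/A\}.$$

With many contexts, the conditions on the partition hold automatically. Let $P_l(x,\omega)$ be any jointly measurable family of output laws, with $x\in[0,1]^d$. Let the contexts $x_1,x_2,\dots$ be i.i.d. copies of a random vector $X$ with any distribution, and put $\bar a=\mathbb E[1/\Gamma(\mathbf P(X))]$. For the first $m$ contexts, take as categories the occupied cells of a regular grid with $\lfloor m^{1/(2d)}\rfloor$ cells per side.

**THEOREM 5.** *The following hold for almost every sequence of contexts.*

*(a) If $m\to\infty$, $n/m\to\infty$ and $1\le r=o(m)$, then*
$$\inf_{\text{procedures}}\ \sup_{\mathcal N_r}\ \mathrm{PFS}_M=\exp\Big\{-(1+o(1))\frac{n}{m\bar a}\Big\}.$$

*(b) Let $r=\lceil m/\log m\rceil$ and $\delta\in(0,1)$. Then $\inf\sup_{\mathcal N_r}\mathrm{PFS}_A$ tends to $0$ if $n\ge(1+\delta)\bar a\,m\log m$, and to $1$ if $n\le(1-\delta)\bar a\,m\log m$.*

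*The algorithm attains the exponent in (a) up to the factor $1-7\beta$. It attains the first half of (b) whenever $(1-7\beta)(1+\delta)>1$.*

**REMARK 1.** By (1), all three measures have the exponent in (a) when $n/(m\log m)\to\infty$, in agreement with their equivalence in Du et al. At smaller budgets they differ. If $n/m\to\infty$ but $n$ stays below the threshold in (b), then $\mathrm{PFS}_M$ can be driven to zero while the worst-case $\mathrm{PFS}_A$ tends to one.

**REMARK 2.** The altered contexts in Theorem 1 may have unshared noise. Knowing that the simulator uses full CRN does not escape the bound. In that class it is useless to repeat a call, and without repeated calls the unshared noise can be regarded as further hidden coordinates of the seed.

## 7 An Example

Let $X$ be uniform on $[0,1]$. The two designs have outputs $\mathbf 1\{V_1\le1/2\}$ and $\mathbf 1\{V_2\le x\}$, where $V_1,V_2$ are independent uniform variables. The gap is $\Delta=|x-1/2|$. The designs are independent at every context, so pairing them does not reduce the variance of their difference.

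Under independent sampling, $\bar\sigma_1+\bar\sigma_2=1-O(\Delta^2)$, and the better design has $H_b=2(\bar\sigma_1+\bar\sigma_2)^2/(\Delta+\varepsilon)^2$. The other design has a smaller $g$, so for small $\varepsilon$ it obeys the same lower bound from Theorem 3. Integrating over $x$ gives
$$\bar a=4/\varepsilon+O(\log(1/\varepsilon)).$$
With the shared seed $(V_1,V_2)$, Theorem 2 gives
$$\bar a=2\int_0^{1/2}\Big(\log\frac{1+\Delta}{1-\varepsilon}\Big)^{-1}d\Delta=2\log(1/\varepsilon)+O(1).$$
The optimal cost per context thus drops from linear to logarithmic in $1/\varepsilon$. The second formula is unchanged for any other measurable program with outputs in $[0,1]$ and the same means.

## 8 Conclusions and Discussion

We have determined the optimal error exponent of CR&S with shared random numbers in the limit of many contexts. The hidden seed acts as an observed covariate that the procedure may choose. Shared noise then costs nothing, and only unshared noise leads to the familiar inverse-square law.

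The results have three limits. They do not give the rate for a small fixed number of contexts, and the number of contexts needed to reach $h\le\eta$ depends on the simulator. They use a known output range and a positive tolerance. Finally, $1/\eta$ and $T_0$ are polynomial but large, since the parameters were chosen to keep the proof short. We have not tuned the algorithm or tested it numerically.

## A Proof of Theorem 1

We begin with two lemmas. Given $b$, a model $\mathbf Q$ and $\theta\in(0,1]$, *pushing by $\theta$* means replacing $Q_b$ by $\theta Q_b+(1-\theta)\delta_1$ and every other $Q_i$ by $\theta Q_i+(1-\theta)\delta_0$.

**LEMMA 1.** *(i) Pushing turns a difference $y_b-y_i=z$ into $1-\theta(1-z)$. Each new law dominates $\theta$ times the old one, so each $\mathrm{KL}(P_l\|Q_l)$ grows by at most $\log(1/\theta)$. For $a\ge0$, a difference above $\varepsilon-a$ can be pushed above $\varepsilon$ with $\theta\ge e^{-2a}$.*

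*(ii) Every context model has $\gamma\le\Gamma\le2$. The lower bound is achieved by $w_l\equiv1/k$.*

**Proof.** The first two claims of (i) are immediate. For the third, take $\theta=(1-\varepsilon)/(1-\varepsilon+a)\ge1/(1+2a)$.

Pushing $\mathbf P$ itself by $1/5$ gives an alternative, so $\Gamma\le\log5<2$. If $b$ has the smallest mean, any alternative moves the means of $b$ and of some $i$ by more than $\varepsilon$ in total. The inequalities of Pinsker and Jensen then give $\sum_l\mathbb E\,\mathrm{KL}(P_l\|Q_l)\ge\varepsilon^2$. ∎

**LEMMA 2.** *For $B\ge1$, the maximum of $\mathcal G_b(w)$ over allocations with all $w_l\le B$ exists and is at least $\Gamma^b-2/B$. Also, $\Gamma^b$ is the infimum of those $R$ for which there are finitely many alternatives $\mathbf Q^t$ to $b$ and a probability vector $\pi$ with*
$$\sum_t\pi_t\,\mathrm{KL}(P_l(\omega)\|Q^t_l(\omega))\le R\quad\text{for all }l,\omega. \tag{6}$$

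**Proof.** Let $R^*$ be this infimum. Integrating (6) against an allocation gives $\Gamma^b\le R^*$.

In (2) we may restrict to alternatives with bounded divergences. Indeed, mixing $\mathbf Q$ with a small multiple of $\mathbf P$ keeps it an alternative, bounds the divergences, and does not increase them. Let $\mathcal K$ be the convex hull of the resulting vector functions $(\mathrm{KL}(P_l\|Q_l))_l$. The allocations bounded by $B$ form a convex, weakly compact subset of $L^2$. Hence the maximum $R_B$ exists, and the minimax theorem (Sion 1958) gives
$$R_B=\inf_{\kappa\in\mathcal K}\ \max_{w\le B}\ \sum_l\mathbb E[w_l\kappa_l].$$

Take $R>R_B$ and $\kappa\in\mathcal K$ for which the inner maximum is below $R$. The sets $S_l=\{\kappa_l>R\}$ satisfy $\sum_l\mathbb P(S_l)<1/B$. Otherwise their normalized indicators would be an allocation bounded by $B$ with value above $R$.

In each alternative making up $\kappa$, reset $Q_l$ to $P_l$ on $S_l$. Now (6) holds, and each difference of means has moved by less than $1/B$. Pushing restores alternatives at the price $2/B$. Thus $R^*\le R_B+2/B\le\Gamma^b+2/B$. This proves the first claim, and $B\to\infty$ proves the second. ∎

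**Proof of Theorem 1.** Let $\tau=\beta\gamma/20$. For each context $j$ and design $b$, Lemma 2 gives alternatives satisfying (6) with $R=\Gamma_j+\tau$. Replace each of them by $(1-\tau)\mathbf Q+\tau\mathbf P_j$. This increases no divergence and lowers each difference by at most $2\tau$. After pushing, we have alternatives $\mathbf Q^{bt}$ to $b$ and weights $\pi^b_t$, both depending on $j$, such that
$$\sum_t\pi^b_t\,\mathrm{KL}(P_{lj}\|Q^{bt}_l)\le\Gamma_j+5\tau,\qquad Q^{bt}_l\ge\tfrac\tau2P_{lj}\qquad\text{for all }l,\omega.$$

Let $n_j$ be the number of calls at context $j$. Let $\Lambda_j^{bt}$ be the sum, over these calls, of $\ell=\log(dP_{lj}(\omega_s)/dQ_l^{bt}(\omega_s))$ evaluated at the output. Put $\Lambda_j^b=\sum_t\pi^b_t\Lambda_j^{bt}$.

Suppose context $j$ follows $\mathbf P_j$, while the other contexts are arbitrary. Condition on all seeds. Given the past, each term satisfies $\ell\le\log(2/\tau)$ and $\mathbb E\,e^{-\ell}\le1$. Since $z^2\le e^z$ for $z\ge0$, we get $\mathbb E\,\ell^2\le v:=1+\log^2(2/\tau)$. So each increment of $\Lambda_j^b$ has conditional mean at most $\Gamma_j+5\tau$ and conditional second moment at most $v$.

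Apply Chebyshev's inequality to the sum of the centered increments over the first $\min(n_j,\lfloor N\rfloor)$ calls at $j$. As $6\tau\le\beta\Gamma_j/2$, we obtain, for every $N>0$,
$$\mathbb P\{n_j\le N,\ \Lambda_j^b>(1+\beta/2)N\Gamma_j\}\le\frac{v}{\tau^2N}. \tag{7}$$

*Part (a).* Under the reference simulator, some $j$ has $\mathbb E\,n_j\le n/(A\Gamma_j)$. Put $N=(1+\beta)n/(A\Gamma_j)\ge\gamma T/2$. By Markov's inequality, $\mathbb P(n_j\le N)\ge\beta/2$. So for some $b$, the event
$$E=\{n_j\le N,\ b\text{ is selected at }j\}$$
has probability at least $\beta/(2k)$.

For $T\ge T_0$, the bound in (7) is at most $\beta/(4k)$. Let $\mathbb P^t$ refer to the simulator in which context $j$ is replaced by $\mathbf Q^{bt}$. A change of measure and Jensen's inequality give
$$\sum_t\pi^b_t\,\mathbb P^t(E)\ge\mathbb E\big[\mathbf 1_Ee^{-\Lambda_j^b}\big]\ge\frac{\beta}{4k}\,e^{-(1+2\beta)n/A}.$$
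Under each $\mathbb P^t$, the event $E$ implies a false selection at $j$. Since $n/A\ge\gamma T$, the prefactor exceeds $e^{-\beta n/A}$ for $T\ge T_0$. Both requirements on $T_0$ are polynomial.

*Part (b).* Let $p=1/(2\log m)$. Independently for each context, keep $\mathbf P_j$ with probability $1-p$, and replace it by $\mathbf Q^{bt}$ with probability $p\pi_t^b/k$. The resulting simulator lies in $\mathcal N_{\lceil m/\log m\rceil}$ with probability $1-o(1)$.

Given the seeds and the procedure's history, the likelihood factorizes over contexts. Their models are therefore independent under the posterior. If $b$ is selected at $j$, the posterior probability that this is false is at least $(p/k)e^{-\Lambda_j^b}/\Xi_j$, where
$$\Xi_j=1-p+\frac pk\sum_{b',t}\pi_t^{b'}e^{-\Lambda_j^{b't}}.$$

Put $N_j=(1-\beta/2)(\log m)/\Gamma_j$. Call $j$ *exposed* if
$$n_j\le N_j,\qquad \Xi_j\le\log m,\qquad \Lambda_j^b\le(1-\beta^2/4)\log m\ \text{ for all }b.$$
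The budget constraint forces the contexts with $n_j\le N_j$ to contribute at least $\beta A/2\ge\beta m/4$ to $A$. Hence there are at least $\beta\gamma m/4$ of them.

If $j$ is not replaced, then $\mathbb E\,\Xi_j\le1$ and (7) applies. So the probability that $n_j\le N_j$ but $j$ is not exposed is at most
$$p+\frac1{\log m}+\frac{kv}{\tau^2N_j}=o(1).$$
By Markov's inequality, at least $\beta\gamma m/8$ contexts are exposed with probability $1-o(1)$.

Each exposed context has posterior error probability at least $m^{-1+\beta^2/4}/(2k\log^2m)$. By posterior independence, the probability of making no error tends to zero. Averaging over the prior proves (b). ∎

## B Proof of Theorem 2

For the upper bound, consider any candidate $b'$ and any allocation $w$, and put $\alpha_l=\mathbb E\,w_l$. Given $i\ne b'$ and $0<u'<u<1-\varepsilon$, let
$$Q_i=\theta P_i+(1-\theta)\delta_0,\qquad Q_{b'}=\theta'P_{b'}+(1-\theta')\delta_1,$$
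where $\theta=\min\{1,u'/y_i\}$ and $\theta'=\min\{1,(1-\varepsilon-u)/(1-y_{b'})\}$. Leave the other designs unchanged. This is an alternative to $b'$, with divergences at most $\log(1/\theta)$ and $\log(1/\theta')$.

Letting $u'\uparrow u$ bounds $\Gamma^{b'}$ by (3) with $b'$ in place of $b$. Now exchange the roles of $b'$ and $b$, together with their weights. Since $y_b\le y_{b'}$, no term decreases. Hence $\Gamma\le\Gamma^\circ$.

Next assume full CRN. Then $\mathrm{KL}(\delta_{Y_i}\|Q_i)=-\log Q_i\{Y_i\}$ and $\mu(Q_i)\ge Y_i\,Q_i\{Y_i\}$. Jensen's inequality under the density $Y_i/y_i$ gives
$$\mathbb E\Big[\frac{Y_i}{y_i}\,\mathrm{KL}(\delta_{Y_i}\|Q_i)\Big]\ge\log^+\frac{y_i}{y_i(\mathbf Q)}.$$
The same holds for design $b$ with the outputs reflected about $1/2$. For an alternative, choose $i$ and $u$ with $y_i(\mathbf Q)<u<y_b(\mathbf Q)-\varepsilon$. The two inequalities show that (4) has $\mathcal G_b(w)\ge\Gamma^\circ$.

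For the bound on $1/\Gamma^\circ$, take the unnormalized weights $\alpha_i=1/g_i$ and $\alpha_b=\max_i1/g_i$. Since $\log^+(y/u)\ge(y-u)^+$ for $y\le1$, the expression in braces in (3) is at least one. The weights sum to at most $2\sum_i1/g_i$.

For $k=2$, take $(\alpha_i,\alpha_b)=(y_i,1-y_b)/(1+\Delta)$. The log-sum inequality bounds the braces below by $\log\frac{1+\Delta}{1-\varepsilon}$. At $u=y_i(1-\varepsilon)/(1+\Delta)$ both logarithms equal this value, so no $\alpha$ does better. ∎

## C Proof of Theorem 3

Let $P$ be a law on $[0,1]$ with mean $\mu$ and standard deviation $\sigma$, and let $r\ge0$. We use two facts.

- **(F1)** If $\mathrm{KL}(P\|Q)\le r$, then $|\mu(Q)-\mu|\le\sigma\sqrt{2r}+r$.
- **(F2)** In either direction, some $Q$ with $\mathrm{KL}(P\|Q)\le r$ moves the mean by at least $\sigma\sqrt{2r}-r$.

Both follow from $-\log(1+z)\le-z+z^2/(2(1-t))$, valid for $|z|\le t<1$. By reflection, it suffices to treat upward moves.

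For (F1), the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ with $f(y)=\log(1-t(y-\mu))$ gives
$$\mu(Q)-\mu\le \frac rt+\frac{t\sigma^2}{2(1-t)}.$$
The infimum over $t\in(0,1)$ is $r+\sigma\sqrt{2r}$.

For (F2), we may assume $r,\sigma>0$. Take $dQ=(1+t(y-\mu))\,dP$, where $t^2\sigma^2=2r(1-t)$. Then $\mathrm{KL}(P\|Q)\le r$, and the mean moves by $t\sigma^2=\sqrt{r^2+2r\sigma^2}-r$.

*Upper bound on $1/\Gamma^b$.* Let $\alpha$ solve (5), put $g_b=\min_{i\ne b}g_i$, and set
$$w_l=\alpha_l\,\sigma_l(\omega)/\bar\sigma_l+2/g_l .$$
Consider an alternative with $y_b(\mathbf Q)-y_i(\mathbf Q)>\varepsilon$ and divergences $r_l(\omega)$. Let $S=\sum_{l\in\{i,b\}}\alpha_l\,\mathbb E[\sigma_lr_l]/\bar\sigma_l$. By (F1), Cauchy–Schwarz and the constraint in (5),
$$g_i<\sum_{l\in\{i,b\}}\mathbb E\big[\sigma_l\sqrt{2r_l}+r_l\big]\le g_i\sqrt S+\mathbb E[r_i+r_b].$$
Since $\sqrt S\le(1+S)/2$, it follows that
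$$1<S+\frac2{g_i}\mathbb E[r_i+r_b]\le\sum_l\mathbb E[w_lr_l].$$
Normalizing $w$ gives $1/\Gamma^b\le H_b+4\sum_{i\ne b}1/g_i$.

*Lower bound on $1/\Gamma^b$.* At the optimum of (5) every constraint is active, and the Lagrange conditions give $\alpha_b^2/\bar\sigma_b^2=\sum_{i\ne b}\alpha_i^2/\bar\sigma_i^2$. Put $t_i=g_i^2\alpha_i^2/(2\bar\sigma_i^2)$ and $r_i=2\bar\sigma_b^2/(g_i^2\alpha_b^2)$. Substitution shows that
$$\sum_it_i=H_b,\qquad\sum_it_ir_i=1,\qquad\bar\sigma_i\sqrt{2/t_i}+\bar\sigma_b\sqrt{2r_i}=g_i.$$

Let $I=\{i:t_i\ge12/g_i\}$. If $I$ is empty, the bound is trivial. For $i\in I$, put $t'_i=t_i-9/g_i$ and $v_i=\sqrt{t'_i/t_i}\in[1/2,1)$. At every seed, use (F2) to lower design $i$ with radius $1/t'_i$ and to raise design $b$ with radius $r_i/v_i^2$. The two means move in total by at least $g_i/v_i-2/(t_iv_i^2)$. This exceeds $g_i$, because
$$v_i(1-v_i)\ge\frac{1-v_i^2}{3}=\frac3{g_it_i}.$$
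We thus have an alternative for each $i\in I$. With weights proportional to $t'_i$, they satisfy (6) with $R=1/\sum_{i\in I}t'_i$. Hence
$$1/\Gamma^b\ge\sum_{i\in I}t'_i\ge H_b-12\sum_{i\ne b}1/g_i. \qquad ∎$$

## D Proof of Theorem 4

Two lemmas show that the rate is stable under prediction errors and under restriction to a finite pool of seeds.

**LEMMA 3.** *Let $\delta>0$. If two context models on the same seed space satisfy $\mathbb E\,W(P_l,P'_l)\le\delta^2$ for every $l$, then $|\Gamma(\mathbf P)-\Gamma(\mathbf P')|\le5\delta$.*

**Proof.** Consider laws $P,P',Q'$. Let $\Pi$ be the Markov kernel of the quantile coupling from $P'$ to $P$. Let $q$ be the density of the part of $Q'$ that is absolutely continuous with respect to $P'$. Put
$$Q_0=\min(q,1/\delta)\,P',\qquad Q=Q_0\Pi+(Q'-Q_0).$$
Since $Q_0\le P'/\delta$, we have $|\mu(Q)-\mu(Q')|\le W(P,P')/\delta$. Since $Q\ge Q_0\Pi$, data processing gives
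$$\mathrm{KL}(P\|Q)\le-\int\log\min(q,1/\delta)\,dP'=\mathrm{KL}(P'\|Q')+\int\log^+(\delta q)\,dP'\le\mathrm{KL}(P'\|Q')+\delta.$$

Apply this measurable construction to an alternative $\mathbf Q'$, at every design and seed. Each difference of means moves by at most $2\delta$, and pushing restores an alternative at the price $4\delta$. So for every $b$ and $w$, the value of (2) for $\mathbf P$ exceeds that for $\mathbf P'$ by at most $5\delta$. The claim follows by symmetry. ∎

**LEMMA 4.** *Let $\mathbf P^M$ be the model with laws $P_l(\omega_s)$, where $s$ is uniform on $\{1,\dots,M\}$. Then*
$$\mathbb P\{\Gamma(\mathbf P^M)<\Gamma(\mathbf P)-5\tau\}\le k\exp(-M\tau^4/k^2).$$

**Proof.** By Lemma 2, choose $b$ and $w\le1/\tau$ with $\mathcal G_b(w)\ge\Gamma(\mathbf P)-2\tau$. For $i\ne b$ and $z<1$, let $\Phi_i(z)$ be the infimum of the sum in (2) over models with $y_b(\mathbf Q)-y_i(\mathbf Q)>z$. This function is finite, convex and nondecreasing. By Lemma 1(i), its right derivative $\lambda_i$ at $\varepsilon$ is at most $1/(1-\varepsilon)\le2$. Define
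$$\psi_i(\omega)=\min_{Q_b,Q_i}\Big\{\sum_{l\in\{b,i\}}w_l(\omega)\,\mathrm{KL}(P_l(\omega)\|Q_l)-\lambda_i\big(\mu(Q_b)-\mu(Q_i)-\varepsilon\big)\Big\}.$$
The objective is lower semicontinuous and the set of laws is compact, so a measurable minimizer exists. Applying the tangent inequality $\Phi_i(z)\ge\Phi_i(\varepsilon)+\lambda_i(z-\varepsilon)$ to this minimizer gives
$$\mathbb E\,\psi_i\ge\Phi_i(\varepsilon)\ge\Gamma(\mathbf P)-2\tau.$$

Each $\psi_i$ takes values in an interval of length at most $4$, and $\sum_lw_l\in[0,k/\tau]$. By Hoeffding's inequality, outside an event of the stated probability,
$$\frac1M\sum_s\psi_i(\omega_s)\ge\Gamma(\mathbf P)-3\tau\ \text{ for all }i\ne b,\qquad\frac1M\sum_{s,l}w_l(\omega_s)\le1+\tau.$$
Take any model on the pool with $y_b-y_i>\varepsilon$. By the definition of $\psi_i$, its $w$-weighted divergence from $\mathbf P^M$ is at least the pool average of $\psi_i$. Normalizing $w$ on the pool gives
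$$\Gamma(\mathbf P^M)\ge\frac{\Gamma(\mathbf P)-3\tau}{1+\tau}\ge\Gamma(\mathbf P)-5\tau. \qquad ∎$$

**Proof of Theorem 4.** Since $1\le K\le\eta m$, we have $m\ge1/\eta$ and $M\ge4k^2T/\rho^2$. By Lemma 1(ii), $\gamma\le\hat\Gamma_C\le2$ for every category. Hence $N_C\ge\gamma T/4$ for $T\ge T_0$.

Write $\tilde P$ for the law $P$ after rounding. Then $W(P,\tilde P)\le1/J$. Also $\mathrm{TV}(\tilde P,\tilde P')\le J\,W(P,P')$, because the probability of being rounded into a given set of grid points is a $J$-Lipschitz function of the output.

*Step 1: most contexts are well predicted.* For $j\in C$, let
$$e_j=\frac1M\sum_{s,l}\mathrm{TV}\big(\tilde P_{lj}(\omega_s),Z_l(s)\big).$$
This is an average of $M$ i.i.d. terms in $[0,k]$. Given $\omega_s$, the law $Z_l(s)$ is the empirical law of $L$ draws from the average of $\tilde P_{lj'}(\omega_s)$ over $j'\in C$. Its expected total variation error is at most $\sqrt{J/L}$. Therefore
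$$\frac1m\sum_j\mathbb E\,e_j\le Jh+k\sqrt{J/L}\le\varphi\rho/8.$$
So at most $\varphi m/4$ contexts have $\mathbb E\,e_j>\rho/2$.

Call $j$ *regular* if $e_j\le\rho$ and $\Gamma(\mathbf P_j^M)\ge\Gamma_j-5\tau$. By Hoeffding's inequality and Lemma 4, a context with $\mathbb E\,e_j\le\rho/2$ is irregular with probability at most $(k+1)e^{-2T}$. Let $E_1$ be the event that at most $\varphi m/2$ contexts are irregular. Markov's inequality gives
$$\mathbb P(E_1^c)\le\frac{4(k+1)}{\varphi}\,e^{-2T}. \tag{8}$$

*Step 2: the planned cost is nearly optimal.* For regular $j\in C$, the pool average of $W(P_{lj}(\omega_s),Z_l(s))$ is at most $1/J+\rho\le(2\tau)^2$. Lemmas 2 and 3 give
$$\hat\Gamma_C\ge\Gamma(\mathbf Z_C)-2\tau\ge\Gamma(\mathbf P_j^M)-12\tau\ge\Gamma_j-17\tau\ge(1-\beta)\Gamma_j.$$
Since $A\ge m/2$, on $E_1$ we have
$$\hat A\le\frac A{1-\beta}+\frac{\varphi m}{2\gamma}\le(1+3\beta)A. \tag{9}$$

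*Step 3: few contexts need repair.* Condition on the pool seeds and the predictions. This fixes the plans and the set of regular contexts. The checks at different contexts are then independent, and each uses i.i.d. triples $(l,s,y)$. Note that $|f_i|\le c$.

If $y$ were drawn from $Z_l(s)$, the mean of $f_i$ would be at least
$$\log(1-\tau)+\sum_l\mathbb E\big[w_l\,\mathrm{KL}(Z_l\|Q_l^i)\big]\ge\hat\Gamma_C-2\tau.$$
Here we used that an arbitrarily small push makes $\mathbf Q^i$ an alternative. At a regular context, the true law of $(l,s,y)$ is within total variation distance $\rho/\tau$ of this predicted law, since $w\le1/\tau$. The true mean of $f_i$ is therefore at least $\hat\Gamma_C-2\tau-2c\rho/\tau=\hat\Gamma_C-3\tau$.

By Hoeffding's inequality, a regular context fails its check with probability at most
$$p:=k\exp\Big(-\frac{\gamma\tau^2T}{8c^2}\Big)\le2^{-2/\varphi}\exp\Big(-\frac{\gamma\tau^2T}{16c^2}\Big),$$
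where the inequality holds for $T\ge T_0$. Let $E_2$ be the event that at most $\varphi m/2$ regular contexts fail. A union bound over subsets gives
$$\mathbb P(E_2^c)\le2^mp^{\varphi m/2}\le\exp\Big(-\frac{\varphi\gamma\tau^2mT}{32c^2}\Big)\le e^{-2T}, \tag{10}$$
because $m\ge1/\eta\ge64c^2/(\varphi\gamma\tau^2)$.

Now fix a context $j$. On $E_1\cap E_2$ we have $|F|\le\varphi m$. If $j$ is repaired, each design then receives at least $\beta T/(k\varphi)-1$ fresh replications. A false selection requires some sample mean to be off by more than $\varepsilon/2$. Hence
$$\mathbb P\{E_1,\ E_2,\ j\text{ is repaired falsely}\}\le3k\,e^{-2T}. \tag{11}$$

*Step 4: a false proposal rarely passes.* This step does not require $j$ to be regular. Let $E_3$ be the event that $|y_l(\mathbf P_j^M)-y_l(\mathbf P_j)|\le\tau$ for all $l$. Hoeffding's inequality gives
$$\mathbb P(E_3^c)\le2k\,e^{-2T}. \tag{12}$$

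Condition again on the pool seeds and the predictions, and assume $E_1\cap E_3$. Suppose the proposed design $b$ is false at $j\in C$. Then for some $i$, the model $Q_l(s)=\tilde P_{lj}(\omega_s)$ has $y_b(\mathbf Q)-y_i(\mathbf Q)>\varepsilon-2\tau$.

Replace each $Q_l$ by $(1-\tau)Q_l+\tau U$, which leaves this difference above $\varepsilon-3\tau$. Then push it above $\varepsilon$ with $\theta\ge e^{-6\tau}$. The result $\mathbf Q''$ lies in $\mathcal Q_i$ and satisfies $Q_l\le e^{8\tau}Q''_l$.

The first-order condition for the minimizer $\mathbf Q^i$, in the direction of $\mathbf Q''$, reads
$$\sum_{l,s,y}\frac{w_l(s)}M\,Q''_l(s)\{y\}\,\frac{Z'_l(s)\{y\}}{Q^i_l(s)\{y\}}\le1.$$
Thus $\mathbb E\,e^{f_i}\le e^{8\tau}$ for each checking call at $j$. By Markov's inequality and (9), the conditional probability of passing is at most
$$e^{-N_C(\hat\Gamma_C-12\tau)}\le e^{-(1-\beta)N_C\hat\Gamma_C}\le e^{2-(1-3\beta)n/\hat A}\le e^{2-(1-6\beta)n/A}. \tag{13}$$

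Finally, add (8) and (10)–(13), and use $n/A\le2T$:
$$\mathrm{PFS}_j\le\Big(\frac{4(k+1)}\varphi+5k+9\Big)e^{-(1-6\beta)n/A}.$$
Since $n/A\ge\gamma T$, the prefactor is at most $e^{\beta n/A}$ for $T\ge T_0$. Each requirement placed on $T_0$ is polynomial in $k/(\beta\varepsilon)$. ∎

## E Proof of Theorem 5

Under $D$, the context models, taken up to null sets of seeds, form a separable metric space of diameter at most $k$. By Fubini's theorem, $x\mapsto\mathbf P(x)$ is a measurable map into this space. Lemma 3 shows that $\Gamma$ is continuous on it. The strong law of large numbers therefore gives $A/m\to\bar a$ almost surely.

Fix $\zeta>0$. By Lusin's theorem, there is a compact set $S$ with $\mathbb P(X\notin S)<\zeta$ on which $x\mapsto\mathbf P(x)$ is uniformly continuous. For large $m$, any two contexts of $S$ in the same cell are within distance $\zeta$ under $D$. In the definition of $h$, both $j$ and $j'$ are marginally uniform. Hence
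$$h\le\zeta+\frac{2k}{m}\,\#\{j\le m:x_j\notin S\}.$$
Applying the strong law along a sequence $\zeta\downarrow0$ gives $h\to0$ almost surely. Also $K\le\sqrt m$.

Altering $r=o(m)$ contexts raises $h$ by at most $2kr/m$ and changes $A$ by at most $r/\gamma=o(A)$. So for each fixed $\beta$, Theorem 4 eventually applies to all of $\mathcal N_r$.

Part (a) now follows from Theorems 1(a) and 4, since $\beta$ is arbitrary. The first half of (b) follows from Theorem 4 and $\mathrm{PFS}_A\le m\,\mathrm{PFS}_M$. The second half is Theorem 1(b) with $\beta<\delta$. ∎
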